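# CERTIFYING DAG FEATURES BEYOND A SINGLE REFERENCE: REFUTATION MARGINS, EXACT SOLVERS, AND A CONDITIONAL SAMPLE BARRIER

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge shared by all score-optimal DAGs can be certified without identifying one optimum. A recent certificate does this with simultaneous score intervals, one reference graph, and an exact integer-program solver. We determine how far its dependence on the number of nodes $d$ can be improved. A refutation margin characterizes the worst-case statistical cost up to a logarithm. With bounded losses, boundedly many parent sets per node, and constant margin, $O(\log d)$ observations suffice. The single-reference certificate uses $O(d^2\log d)$. We prove that no valid polynomial-time procedure with an NP oracle reduces this to $d^{2-\epsilon}$, for any $\epsilon>0$, unless the polynomial hierarchy collapses. The bound holds for one adjacency, squared-error loss, two candidate parents per node, and well-conditioned data with sparse dependence. It extends to Gaussian data with the population least-squares score. A complexity assumption is unavoidable: in the bounded model, a smaller exponent is possible if and only if $\Pi_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

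## 1 Introduction

Score-based structure learning returns one graph, although the data often leave many graphs nearly tied. Wu et al. (2026, Theorem 4.1) address this by certifying individual features. They compare all graphs carrying the opposite label with one reference graph, and certify the feature if simultaneous score intervals exclude them all. An exact solver performs the search. This leaves open how many observations certification requires, and whether a better use of the solver could save most of them.

Consider $d/2$ disjoint pairs of variables. Within each pair, either orientation of an edge improves the score by the same amount $\Delta$. We ask whether the first pair is adjacent in every optimum. A competitor can omit this edge and reverse all other edges of the reference. It loses only $\Delta$, while the comparison accumulates uncertainty from $d-1$ parent sets. The intervals must therefore have radius $O(\Delta/d)$, which takes about $d^2$ observations. Yet restoring the missing edge refutes the competitor with a single comparison.

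The example suggests giving each competitor its own refuting graph. Section 2 identifies the margin that governs this rule and shows that it is the right statistical parameter. In the example, the refutations are local and can be added to the integer program as constraints. One might hope that further constraints or adaptive solver calls would always remove the factor $d^2$.

Our main result, Theorem 3.1, rules this out unless the polynomial hierarchy collapses. It covers every randomized polynomial-time procedure with an NP oracle, whether or not the procedure uses intervals. Table 1 summarizes the comparison. The cost lies entirely in certification, since the empirical optimum already has the correct label after $O(\log d)$ observations.

**Table 1:** Holdout size at constant refutation margin and error probability, with bounded losses and boundedly many parent sets per node.

| Task | Computation | Observations |
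|---|---|---|
| Guess the label | Exact solver | $O(\log d)$ |
| Certify it | Exact solver and one $\Pi_2^p$ query | $O(\log d)$ |
| Certify it | Exact solver, single reference | $O(d^2\log d)$ |
| Certify it | Any polynomial-time use of an exact solver | $d^{2-\epsilon}$ is insufficient unless the hierarchy collapses |

### 1.1 Related Work

**Uncertainty about graph structure.** Model confidence sets and relative-fit tests retain several plausible optima (Hansen et al., 2011; Park et al., 2026). Kang et al. (2026) study confidence regions for causal discovery. The closest work is Wu et al. (2026), whose setting we adopt. They give a sufficient feature margin and a two-point sample bound on one two-cycle, but no lower bound that grows with $d$.

**Normalized gaps.** Our margin is a feature version of the min–max gap of Gabillon et al. (2016) for combinatorial pure exploration. They observe that exploiting this gap can increase computation. Solutions that remain optimal under some interval scenario are also classical objects (Yaman et al., 2001). Section 2 adapts these ideas to provide the benchmark for our lower bound.

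**Computational limits.** Optimal structure learning is NP-hard (Chickering, 1996), and interval regret problems can be complete for the second level of the hierarchy (Deineko & Woeginger, 2010). Neither fact gives a sample bound. Known gaps between statistical and efficient sample sizes often use cryptographic or planted-clique assumptions (Decatur et al., 2000; Berthet & Rigollet, 2013). An NP oracle defeats those assumptions, whereas the gap proved here survives one.

**Proof ingredients.** We use gap quantified satisfiability (Ko & Lin, 1995; Haviv et al., 2007), expander replacement (Papadimitriou & Yannakakis, 1991), and the feedback-arc reduction of Karp (1972). The statistical step uses moment matching for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). The new step combines them to hide a counterexample to a quantified formula in near-ties of a regression score.

## 2 How Refutations Set the Sample Cost

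**Frozen instance.** Each node $j$ has an explicitly listed family $\mathcal P_j$ of parent sets. Each $S\in\mathcal P_j$ has a fixed loss $\ell_{j,S}(X)\in[-B,B]$ and penalty $\pi_{j,S}$. An allowed DAG has population score

$$Q(G)=\sum_j q_{j,\mathrm{pa}_G(j)},\qquad q_{j,S}=\mathbb E\,\ell_{j,S}(X)+\pi_{j,S}.$$

A binary feature $\varphi$ records an adjacency, a directed edge, or an unshielded collider. We assume that both labels occur among allowed DAGs. All optimizations below range over allowed DAGs.

A procedure receives the instance and $n$ i.i.d. observations, then outputs a label or abstains. It is *valid at level $\alpha$* on a class of instances and laws if, for every member, the probability of outputting a label that some population optimum lacks is at most $\alpha$. It *resolves* a member if it outputs the label shared by all optima with probability at least $3/4$.

**Refutation margin.** Let $m(G,G')$ count the nodes whose parent sets differ. If all optima have label $b$, define

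$$\rho=\min_{G:\,\varphi(G)\ne b}\ \max_{G'\ne G}\ \frac{Q(G)-Q(G')}{m(G,G')}.\tag{1}$$

Set $\rho=0$ if the optima disagree. The margin $\kappa_\varphi(G_0)$ of Wu et al. (2026, Eq. (9)) fixes $G'=G_0$ in this expression. For an optimal reference, $\kappa_\varphi(G_0)\le\rho\le d\,\kappa_\varphi(G_0)$.

**Certificates of increasing depth.** Hats denote empirical scores. Suppose each difference $\widehat q_{j,S}-\widehat q_{j,T}$ has a symmetric interval of radius $r_{j,S,T}$, with $r_{j,S,S}=0$. Say that $G'$ *refutes* $G$ if

$$\Gamma(G,G')=\widehat Q(G)-\widehat Q(G')-\sum_j r_{j,\mathrm{pa}_G(j),\mathrm{pa}_{G'}(j)}>0.$$

Let $G_0$ minimize $\widehat Q$. The *depth-$s$ rule* outputs $\varphi(G_0)$ if every graph $G$ with the other label is refuted by $G_0$ or by some $G'$ with $m(G,G')\le s$. Depth zero is the certificate of Wu et al. with the empirical optimum as reference. Depth $d$ allows every refutation.

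**Proposition 2.1 (Validity and resolution at each depth).** *Suppose all intervals cover. Any label output by the depth-$s$ rule is then shared by all population optima. If all radii are at most $r<\rho$, then $G_0$ has the shared label. The rule outputs that label if*

$$r<\rho\,\min\Big\{\frac12,\ \frac{s+1}{d+s+1}\Big\}.\tag{2}$$

Let $M=\sum_j|\mathcal P_j|(|\mathcal P_j|-1)$. Hoeffding's inequality gives simultaneous coverage with probability $1-\alpha$ at radius $r=B\sqrt{8\log(M/\alpha)/n}$. Sufficient sample sizes are therefore

$$n>\frac{32B^2\log(M/\alpha)}{\rho^2}\ \text{ at depth }d,\qquad n>\frac{8(d+1)^2B^2\log(M/\alpha)}{\rho^2}\ \text{ at depth }0.\tag{3}$$

The first bound is sharp up to its logarithm when only the mean losses are prescribed.

**Proposition 2.2 (Necessity of the refutation margin).** *Let each observation be the loss vector itself. Fix mean losses in $[-B/2,B/2]$ for which $0<\rho\le B/4$. There is a law with these means that no procedure, valid at level $1/4$ for all loss laws bounded by $B$, resolves with $n<B^2/(32\rho^2)$.*

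**Longer reference lists.** Adding references does not repair the introductory example. Suppose it has $t$ unqueried pairs and exactly centered intervals of radius $r$. Fix any list of fewer than $e^{t/8}$ references. By Hoeffding's inequality and a union bound, some orientation of these pairs differs from every reference on more than $t/4$ pairs. Omitting the queried edge gives a graph $G$ with $\Gamma(G,G')\le\Delta-rt/4$ for every listed $G'$. The list thus needs $r<4\Delta/t$, although $\rho\ge\Delta$.

Depth one does repair this example. In general, however, Eq. (2) improves the sample bound only by a constant factor at each fixed depth.

## 3 How Far an Exact Solver Can Go

Call a procedure *solver-efficient* if it runs in randomized polynomial time with an NP oracle. Time is measured in the binary length of the instance and the sample. This allows polynomially many adaptive, exact solutions of arbitrary polynomial-size mixed-integer linear programs. With rational losses and radii, the depth-$s$ rule is solver-efficient for each fixed $s$.

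At depth $d$, the question is whether *every* opposite-label graph has *some* refutation. This is a $\Pi_2^p$ predicate. We show that even approaching the statistical performance of this rule requires the additional quantifier.

**Sparse regression class.** For a constant $D$, let $\mathcal C_D$ consist of the instances and laws with the following properties.

1. Each node has at most two candidate parents, and every subset is allowed. The feature is one adjacency.
2. Each loss is the squared error of a frozen linear predictor with rational coefficients. Losses are at most $4D$, and penalties are zero.
3. The coordinates of $X$ are rational, centered, of unit variance, and bounded by $\sqrt D$. The covariance eigenvalues lie in $[1/2,3/2]$.
4. There is a graph of maximum degree at most $D$ such that disjoint sets of coordinates with no edge between them are independent.

**Theorem 3.1 (Sample barrier with an exact solver).** *There are absolute constants $D,\rho_0,C_0>0$ such that, for each fixed $\epsilon\in(0,1)$, the following are equivalent.*

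*(a) Some solver-efficient procedure is valid at level $1/4$ on $\mathcal C_D$ and, for all large $d$, resolves every member with $\rho\ge\rho_0$ from $\lceil d^{2-\epsilon}\rceil$ observations.*

*(b) $\Pi_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

*(c) Some solver-efficient procedure is valid at level $1/4$ on $\mathcal C_D$ and resolves every member with $\rho\ge\rho_0$ from any $n\ge C_0\log d$ observations.*

Statement (b) implies $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, which collapses the polynomial hierarchy (Yap, 1983). Barring this collapse, the exponent two in Eq. (3) is optimal among solver-efficient procedures. In particular, no guarantee of the form $d^{2-\epsilon}g(\rho)$ is possible, whatever the function $g$.

The proof encodes a formula $\forall x\,\exists y\,\Phi(x,y)$. Each $x$ indexes a family of DAGs, and a satisfying $y$ improves the score by switching on the queried edge. If the formula is true, every competitor has a refutation with constant gain per changed parent set.

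If the formula has a counterexample $x^*$, we perturb many small ties so that their accumulated gain selects $x^*$. Every optimum then omits the queried edge. Each perturbation has size only slightly above $1/d$, and moment matching hides their pattern from $d^{2-\epsilon}$ observations. We can therefore simulate data without knowing $x^*$, and a valid procedure will rarely certify the edge on those data. A powerful valid procedure would thus decide the formula. Appendices B and C give the construction and proof.

The lower bound does not rely on discrete data or on freezing the coefficients.

**Corollary 3.2 (Gaussian data and refitted scores).** *Keep property 1. Let $X$ be centered Gaussian with unit variances, covariance eigenvalues in $[1/2,3/2]$, and at most $D$ nonzero off-diagonal covariances per row. Let observations be rounded to $d$ binary places, and use the score*

$$Q^{\mathrm{LS}}(G)=\sum_j\min_\beta\mathbb E\big(X_j-\beta^\top X_{\mathrm{pa}_G(j)}\big)^2.$$

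*On this class, (a) still implies (b). Without the computational restriction, $O(\log d)$ observations suffice at margin $\rho_0$.*

## 4 Discussion

**What the barrier covers.** The procedure may use variance estimates, resampling, sample splitting, or any polynomial-size integer formulation. The barrier also applies to confidence sets for the optimal DAGs whenever their shared features can be extracted solver-efficiently. The hard population scores are additive over edges, so parent interactions are not the source of the difficulty.

**What remains open.** The upper and lower bounds differ by a factor $d^{o(1)}$. The result is a worst-case statement and does not predict abstention rates on particular benchmarks. The hard laws are not required to be Markov to an allowed DAG. A well-specified model may permit a smaller exponent.

## 5 Conclusion

With bounded losses, bounded parent families, and constant refutation margin, logarithmically many observations are enough to certify a shared DAG feature. Unless the polynomial hierarchy collapses, a polynomial-time procedure with an exact solver needs nearly quadratically many in the worst case. The single-reference certificate attains that exponent.

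---

**Appendix guide.** Appendix A proves the margin bounds. Appendix B turns a quantified formula into a sparse regression instance. Appendix C hides the counterexample and proves the main results. Throughout, $[v]_+=\max(v,0)$.

## A Proofs of the Margin Bounds

### A.1 Proof of Proposition 2.1

On the coverage event, $\Gamma(G,G')\le Q(G)-Q(G')$. No population optimum can therefore be refuted. If the rule outputs a label, every graph with the other label has been refuted, so all optima carry the output label.

Now let $r<\rho$, and let $G$ lack the shared label. By Eq. (1), there is $G'$ with $m=m(G,G')\ge1$ and $Q(G)-Q(G')\ge\rho m$. Hence

$$\widehat Q(G)-\widehat Q(G_0)\ge\widehat Q(G)-\widehat Q(G')\ge(\rho-r)m>0.$$

Thus $G_0$ has the shared label.

Assume Eq. (2). If $m\le s$, then $\Gamma(G,G')\ge(\rho-2r)m>0$. Otherwise,

$$\Gamma(G,G_0)\ge(\rho-r)(s+1)-rd>0.$$

In both cases the rule refutes $G$. ∎

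### A.2 Proof of Proposition 2.2

Let $G$ attain the minimum in Eq. (1), and let $\bar\ell_{j,S}$ be the prescribed means. For a random sign $\xi$, set

$$\ell_{j,S}=\bar\ell_{j,S}-\frac B2\,\xi\,\mathbf 1\{S=\mathrm{pa}_G(j)\}.$$

Let $P_0$ and $P_1$ be the laws with $\mathbb E\xi=0$ and $\mathbb E\xi=4\rho/B$. The first has the prescribed means. Under the second, each difference $Q(G)-Q(G')$ decreases by $2\rho\,m(G,G')$, so $G$ becomes the unique optimum.

A valid procedure that resolves $P_0$ outputs the original label with probability at least $3/4$ under $P_0$ and at most $1/4$ under $P_1$. Also,

$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)=16\rho^2/B^2.$$

Pinsker's inequality gives $1/2\le\sqrt{8n\rho^2/B^2}$, which is the claimed bound. ∎

## B Construction of the Hard Instances

We use two published results.

**Gap quantified satisfiability** (Ko & Lin, 1995; Haviv et al., 2007). There is a constant $\eta>0$ for which it is $\Pi_2^p$-hard to distinguish the following cases for a 3-CNF formula $\Phi(x,y)$ with $N$ clauses.

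- *Yes:* for every $x$, some $y$ satisfies all clauses.
- *No:* for some $x^*$, every $y$ violates at least $\eta N$ clauses.

**Expanders** (see Dinur, 2007, Section 2). There are constants $D_0,h_0>0$ and a polynomial-time construction of multigraphs of every size with the following properties. Degrees are at most $D_0$. Every set $T$ containing at most half the vertices has at least $h_0|T|$ edges to its complement. We discard loops.

All constants in this appendix depend only on $\eta,D_0,h_0$.

### B.1 From formulas to rewards

Remove unused variables, and add one dummy universal variable if none remains. There are then $p$ universal variables, with $1\le p\le3N$. Fix an integer $L\ge3N$ and put $a=\max\{3,\lceil2/\eta\rceil\}$.

Create disjoint sets of bits, called *clouds*, and place an expander on each.

- Each universal variable has a cloud of $L$ bits.
- Each existential variable has a cloud with one bit per occurrence.
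- A *switch* cloud has one bit $o_c$ for each clause $c$.

Assign each literal occurrence its own bit in the cloud of its variable. For each bit $u$ in a universal cloud, also create a *free bit* $u'$ outside all clouds.

For an assignment $z$ of all bits, let $V_\theta(z)$ be the total weight of the satisfied terms in the following list. Each term is a conjunction of at most four literals. The parameters satisfy $|\theta_{u,b}|\le1/2$.

1. **Clause terms.** For each clause $c$, the term $z_{o_c}=0$ has weight $(a-1)^2$. For each satisfying pattern of its occurrence bits, the conjunction of that pattern with $z_{o_c}=1$ has weight $a^2$.
2. **Tie terms.** For each universal bit $u$ and $b\in\{0,1\}$, the term $(z_u,z_{u'})=(b,0)$ has weight $1$. The term $(z_u,z_{u'})=(b,1)$ has weight $1+\theta_{u,b}$.
3. **Agreement terms.** For each expander edge $\{u,v\}$ and $b\in\{0,1\}$, the term $z_u=z_v=b$ has weight $\Lambda$. Here $\Lambda$ is a perfect square with $\Lambda h_0\ge a^2+2$.

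Every bit occurs in at most $2D_0+12$ terms. Each clause contributes a reward in $[0,a^2]$, and each pair $(u,u')$ contributes a reward in $[1/2,3/2]$.

Call $z$ *consistent* if it is constant on each cloud. It then defines $x$, $y$, and a switch value $o$. Put

$$\tau_i(b)=\sum_{u\text{ in the cloud of }x_i}[\theta_{u,b}]_+.$$

After maximizing over the free bits, a consistent assignment has reward

$$V_0+\sum_{i=1}^p\tau_i(x_i)+o\big[(2a-1)N-a^2\operatorname{viol}(x,y)\big].\tag{4}$$

Here $\operatorname{viol}$ counts violated clauses, and $V_0$ does not depend on $(x,y,o)$. Write $|z-z'|$ for Hamming distance.

**Lemma B.1 (Improving assignments).**

*(i) Every inconsistent $z$ has some $z'\ne z$ with $V_\theta(z')-V_\theta(z)\ge|z-z'|$.*

*(ii) In the Yes case, the same holds for every consistent $z$ with $o=0$.*

*(iii) In the No case, suppose that*

$$\tau_i(x_i^*)-\tau_i(1-x_i^*)\ge2aN\qquad\text{for all }i.\tag{5}$$

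*Then every maximizer of $V_\theta$ is consistent and has $o=0$.*

*Proof.* (i) Choose a nonconstant cloud. Let $T$ be its bits carrying the less frequent value, breaking a tie arbitrarily, and flip them. Agreement terms gain at least $\Lambda h_0|T|$. Each flipped bit belongs to at most one clause and one pair $(u,u')$, so the other terms lose at most $(a^2+1)|T|$. The net gain is at least $|T|$.

(ii) Keep the universal and free bits fixed. Replace $y$ by a satisfying assignment and set the switch cloud to one. At most $4N$ bits change, and the gain is $(2a-1)N\ge4N$.

(iii) Maximizers are consistent by (i). Use Eq. (4) to compare an assignment having $o=1$ with the best assignment having $(x,o)=(x^*,0)$. If $x=x^*$, the difference is at most $(2a-1)N-a^2\eta N\le-N$. If $x\ne x^*$, it is at most $-2aN+(2a-1)N=-N$. ∎

### B.2 From rewards to DAGs

Form a simple undirected *conflict graph*. It has two adjacent literal vertices $(u,0)$ and $(u,1)$ for each bit $u$. It also has one vertex for each term, adjacent to the literal vertices that contradict that term. The graph has bounded degree and no isolated vertex.

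Term vertices keep their weights. Literal vertices have weight $\Lambda_1$, a constant perfect square. Choose it to exceed, by at least one, the total weight of the terms involving any one bit, for every allowed $\theta$.

For each vertex $v$, with neighbors $v_1,\dots,v_t$, create nodes $\mathrm{in}_{v,1},\dots,\mathrm{in}_{v,t}$ and $\mathrm{out}_v$. Add the following candidate edges:

- *connectors* $\mathrm{out}_{v_i}\to\mathrm{in}_{v,i}$ for $i\le t$, and $\mathrm{in}_{v,i}\to\mathrm{in}_{v,i+1}$ for $i<t$, each of weight $4\Lambda_1$;
- the *key* $\mathrm{in}_{v,t}\to\mathrm{out}_v$, with the weight of $v$.

The allowed DAGs are all acyclic subsets of these edges. Write $w_\theta(G)$ for total edge weight. Fix one switch bit $u_*$, and let $\varphi$ be the adjacency given by the key of $(u_*,1)$. The number of nodes satisfies

$$pL\le d=O(NL).\tag{6}$$

The candidate graph has bounded degree, in-degree at most two, and no pair of opposite edges. Two candidate parents of one node are never adjacent. Indeed, such parents are $\mathrm{in}_{v,i-1}$ and $\mathrm{out}_{v_i}$, and the only out-node adjacent to the first is $\mathrm{out}_{v_{i-1}}$.

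Suppose all connectors are present. Then the graph is acyclic exactly when the vertices whose keys are present form an independent set. To see this, note that the keys of adjacent vertices close a cycle. Conversely, connectors alone are acyclic, so any cycle uses the key of some $v$. It next enters the in-nodes of a neighbor of $v$, and can leave them only through that neighbor's key.

For an assignment $z$, let $G_z$ contain all connectors and the keys of all true literals and satisfied terms. Call these DAGs *canonical*. They satisfy

$$w_\theta(G_z)=\text{constant}+V_\theta(z),\qquad\varphi(G_z)=z_{u_*}.\tag{7}$$

**Lemma B.2 (Improving DAGs).** *There is a constant $C_1$ with the following properties. For $z\ne z'$, we have $1\le m(G_z,G_{z'})\le C_1|z-z'|$. Every allowed noncanonical $G$ has an allowed $G'$ with $w_\theta(G')-w_\theta(G)\ge1/2$ and $m(G,G')\le C_1$.*

*Proof.* Flipping a bit changes two literal keys and boundedly many term keys. This proves the first claim. For the second, consider three cases.

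Suppose a connector entering an in-node of $v$ is missing. Add it, and delete the key of $v$ if that key is present. No cycle can now pass through the in-nodes of $v$, so the result is acyclic. The gain is at least $3\Lambda_1$.

Suppose all connectors are present, but some bit $u$ has neither literal key. Add the key of $(u,0)$ and delete the keys of adjacent terms. Independence is preserved, and the gain is at least one.

In the remaining case, each bit has exactly one literal key, and these keys define an assignment $z$. By independence, every term whose key is present is satisfied by $z$. Since $G\ne G_z$, the key of some satisfied term is missing. Adding it preserves independence and gains at least $1/2$.

Each operation changes boundedly many edges. ∎

### B.3 From DAGs to regression data

Let $D$ be a constant perfect square bounding the total degree of every node in the candidate graph, and put $A=4\sqrt{\Lambda_1}$. Write the weight of edge $e$ as $w_e^0+\theta_e$. Here $w_e^0$ is a perfect square. The perturbation $\theta_e$ is zero except on keys of perturbed tie terms, where $w_e^0=1$. Define

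$$\mu_e=\frac{\sqrt{w_e^0}+\theta_e/2}{A}\in(0,1/2],\qquad\beta_e=\frac{\sqrt{w_e^0}}{AD}.$$

Independently for each edge $e=(i,j)$, draw signs $(Z_{e,i},Z_{e,j})$ with uniform marginals and $\mathbb E Z_{e,i}Z_{e,j}=\mu_e$. Give each node enough additional independent uniform signs that it has exactly $D$ signs. Let $X_j$ be the sum of the signs at $j$, divided by $\sqrt D$. Call this law $P_\theta$.

Each $X_j$ is centered, has unit variance, and is bounded by $\sqrt D$. The covariance across edge $e$ is $\mu_e/D$, and all other off-diagonal covariances vanish. Gershgorin's theorem puts the eigenvalues in $[1/2,3/2]$. Disjoint node sets with no candidate edge between them use independent signs.

Use the frozen losses

$$\ell_{j,S}(X)=\Big(X_j-\sum_{i\in S}\beta_{ij}X_i\Big)^2\le4D.$$

This instance and law belong to $\mathcal C_D$. **The instance does not depend on $\theta$; only the law does.** Since candidate parents of one node are uncorrelated,

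$$Q(G)=d-\sum_{e\in G}\Big(\frac{2\beta_e\mu_e}{D}-\beta_e^2\Big)=d-\frac{w_\theta(G)}{(AD)^2}.\tag{8}$$

**Proposition B.3 (The two population cases).** *Put $\rho_0=1/(2C_1A^2D^2)$. In the Yes case, for every allowed $\theta$, all optima have label one and $\rho\ge\rho_0$. In the No case, if Eq. (5) holds, all optima have label zero.*

*Proof.* In the Yes case, take a graph with label zero. If it is noncanonical, apply Lemma B.2. Otherwise it is $G_z$, where $z$ is inconsistent or has $o=0$. Apply Lemma B.1(i) or (ii), together with Eq. (7) and the distance bound in Lemma B.2. Each case gives a weight gain of at least $1/(2C_1)$ per changed parent set. Equation (8) proves the claim.

In the No case, every optimum is canonical by Lemma B.2. Equation (7) and Lemma B.1(iii) give label zero. ∎

## C Proof of the Sample Barrier

### C.1 Hiding a preference in near-ties

**Lemma C.1 (Matched moments).** *For each integer $k\ge1$, there are finitely supported rational distributions $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through order $2k-1$, and for which*

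$$\gamma:=\mathbb E_{\nu_1}[\xi]_+-\mathbb E_{\nu_0}[\xi]_+>0.$$

*Proof.* For $-k\le j\le k$, give the point $j/k$ mass $2^{1-2k}\binom{2k}{k+j}$. Use even $j$ for $\nu_0$ and odd $j$ for $\nu_1$. Each has total mass one. The moments agree because a finite difference of order $2k$ annihilates polynomials of lower degree.

Put $b_j=\binom{2k-2}{k-1+j}$, with value zero outside its range. Then $\binom{2k}{k+j}=b_{j-1}+2b_j+b_{j+1}$. Shifting indices gives

$$\sum_j(-1)^j[j]_+\binom{2k}{k+j}=-\sum_j(-1)^jb_j\big([j+1]_+-2[j]_++[j-1]_+\big)=-b_0.$$

Hence $\gamma=2^{1-2k}b_0/k>0$. ∎

**Lemma C.2 (Indistinguishability on one edge).** *Let $0<\delta\le1/2$ and $n\delta^2\le1/2$. On a perturbed edge, draw $\xi\sim\nu_b$, set $\theta_e=\delta\xi$, and then draw $n$ independent sign pairs. The resulting laws for $b=0$ and $b=1$ have total variation distance at most $2(n\delta^2)^k$.*

*Proof.* Let $R_t$ be the likelihood ratio of the $n$ pairs at $\theta_e=t$ against $\theta_e=0$. A pair takes the value $(\sigma,\sigma')$ with probability $(1+\mu_e\sigma\sigma')/4$, where $\mu_e=(1+t/2)/A$. Direct summation gives

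$$\mathbb E_0R_tR_{t'}=(1+c\,tt')^n,\qquad c=\frac1{4(A^2-1)}\le1.\tag{9}$$

Write the right side as $\sum_jc_j(tt')^j$, where $0\le c_j\le n^j$. Let $\bar R_b$ be the average of $R_{\delta\xi}$ over $\nu_b$. Then

$$\mathbb E_0(\bar R_1-\bar R_0)^2=\sum_jc_j\delta^{2j}\big(\mathbb E_{\nu_1}\xi^j-\mathbb E_{\nu_0}\xi^j\big)^2\le4\sum_{j\ge2k}(n\delta^2)^j\le8(n\delta^2)^{2k}.$$

Total variation is $\frac12\mathbb E_0|\bar R_1-\bar R_0|$, so Cauchy–Schwarz finishes the proof. ∎

### C.2 Proof of Theorem 3.1

**(a) implies (b).** We decide gap quantified satisfiability. Repeating all clauses equally often lets us assume that $N$ exceeds any fixed constant. Set $k=\lceil4/\epsilon\rceil$, take $\nu_0,\nu_1,\gamma$ from Lemma C.1, and put

$$L=N^{\lceil12/\epsilon\rceil},\qquad\delta=\frac{4aN}{\gamma L}.$$

Build the instance of Appendix B and let $n=\lceil d^{2-\epsilon}\rceil$. Both $d$ and $n$ are polynomial in $N$. Equation (6) gives $d\delta=O_\epsilon(N^2)$ and $N^4\le d^{\epsilon/3}$. For large $N$, therefore, $\delta\le1/4$ and

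$$n\delta^2=O_\epsilon(N^4d^{-\epsilon})\le d^{-\epsilon/2}\le1/2.\tag{10}$$

The decision algorithm has three steps.

1. Draw all parameters $\theta_{u,b}$ independently, with $\theta_{u,b}/\delta\sim\nu_0$.
2. Draw $n$ observations from $P_\theta$.
3. Run the procedure in (a), and accept exactly when it outputs label one.

In the Yes case, Proposition B.3 applies to every draw of $\theta$. The acceptance probability is at least $3/4$.

In the No case, fix a counterexample $x^*$. Consider a second experiment, used only in the analysis. For $u$ in the cloud of $x_i$, draw $\theta_{u,b}/\delta$ from $\nu_1$ if $b=x_i^*$ and from $\nu_0$ otherwise. All draws remain independent.

In this experiment, $\tau_i(x_i^*)-\tau_i(1-x_i^*)$ is a sum of $L$ independent variables in $[-\delta,\delta]$. Its mean is $L\gamma\delta=4aN$. Hoeffding's inequality and a union bound give

$$\Pr\big\{\tau_i(x_i^*)-\tau_i(1-x_i^*)\ge3aN\ \text{ for all }i\big\}\ge1-3Ne^{-\gamma^2L/32}.\tag{11}$$

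On this event, Proposition B.3 says that every optimum has label zero. Conditional on any such $\theta$, the observations are i.i.d. from a member of $\mathcal C_D$. Validity bounds the probability of output one by $1/4$.

It remains to compare the two experiments. Reveal all the underlying signs, which can only increase total variation. Even after averaging over $\theta$, the blocks of $n$ sign pairs on different edges are independent. Their laws differ on only $pL\le d$ edges. By Lemma C.2 and Eq. (10), the total variation distance is at most

$$2d(n\delta^2)^k\le2d^{1-\epsilon k/2}\le2/d.$$

The actual algorithm therefore accepts a No instance with probability at most

$$\frac14+3Ne^{-\gamma^2L/32}+\frac2d\le0.3$$

for large $N$. All sampling probabilities are rational, so fair random bits simulate the experiment within total variation $0.01$ in polynomial time. This is a $\mathrm{BPP}^{\mathrm{NP}}$ algorithm for a $\Pi_2^p$-hard promise problem, which proves (b).

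**(b) implies (c).** Use the depth-$d$ rule with $\alpha=1/8$ and a rational radius between the Hoeffding radius and twice that radius. An NP oracle finds $G_0$ in polynomial time. The certification condition is

$$\forall G\text{ with }\varphi(G)\ne\varphi(G_0)\quad\exists G':\ \Gamma(G,G')>0.$$

This is a $\Pi_2^p$ predicate of the empirical score table. Under (b), it can be decided solver-efficiently with error at most $1/8$. Interval failure and decision error together have probability at most $1/4$. On $\mathcal C_D$ we have $B\le4D$ and $M\le12d$. Proposition 2.1 gives (c) for a sufficiently large absolute $C_0$.

**(c) implies (a).** For large $d$, we have $d^{2-\epsilon}\ge C_0\log d$. ∎

### C.3 Proof of Corollary 3.2

Replace each sign pair in Appendix B.3 by a standard Gaussian pair with correlation $\mu_e$. Replace the additional signs by independent standard Gaussians. The covariance of $X$ is unchanged. Since candidate parents of one node are uncorrelated,

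$$Q^{\mathrm{LS}}(G)=d-\sum_{e\in G}\frac{\mu_e^2}{D^2}=d-\frac{w_{\widetilde\theta}(G)}{(AD)^2},\qquad\widetilde\theta_e=\theta_e+\theta_e^2/4.$$

Because $\delta\le1/4$, we have $|\widetilde\theta_e|\le1/2$. The proof of Proposition B.3 thus applies with $\widetilde\theta$. This substitution changes each $\tau_i(b)$ by at most $L\delta^2/4=o(1)$. For large $N$, the event in Eq. (11) therefore implies Eq. (5) for $\widetilde\theta$.

Next we check Lemma C.2. The likelihood ratios of $\mathcal N(0,1+v)$ and $\mathcal N(0,1+v')$ against $\mathcal N(0,1)$ have inner product $(1-vv')^{-1/2}$ when $|v|,|v'|<1$. The sum and difference of a Gaussian pair are independent. Equation (9) consequently becomes

$$\mathbb E_0R_tR_{t'}=\prod_\pm(1-c_\pm tt')^{-n/2},\qquad c_\pm=\frac1{4(A\pm1)^2}\le1.$$

The coefficient of $(tt')^j$ lies between zero and $\binom{n+j-1}{j}\le n^j$. This is the only property of Eq. (9) used in the lemma, so its conclusion is unchanged.

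Rounding cannot increase total variation. The rounded observations can also be simulated within total variation $0.01$ in polynomial time, by generating the underlying Gaussians to polynomially many bits. Each coordinate has bounded density, so it is unlikely to fall close enough to a rounding boundary to be affected. The reduction in Appendix C.2 now proves that (a) implies (b).

For the upper bound, sample covariances have entrywise error $O(\sqrt{\log d/n})$ with probability at least $3/4$ when $n\ge\log d$. Rounding adds an error that is exponentially small in $d$. Each local least-squares score is a Lipschitz function of a well-conditioned covariance block of size at most three. For large $d$, $O(\log d)$ observations therefore give simultaneous paired intervals of radius below $\rho_0/2$. Let the procedure abstain at smaller sample sizes and otherwise apply the depth-$d$ rule. The proof of Proposition 2.1 uses only coverage, so this procedure is valid and resolves every member with $\rho\ge\rho_0$. ∎
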